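\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the equations of motion for online learning\\ in two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Goldt, Advani, Saxe, Krzakala and Zdeborov\'a states that the order parameters of a two-layer network trained by online stochastic gradient descent follow a set of differential equations, up to an error of order $N^{-1/2}$ in the input dimension $N$. We give a short, self-contained proof under the original assumptions, with both layers trained. The idea is to measure the error between the square roots of the overlap matrices. One Gr\"onwall estimate for this error yields both the rate of convergence and the uniqueness of the limit. Earlier proofs rely on Lipschitz continuity of the equations in the overlaps themselves. We do not need this property, and we show that it can fail under the assumptions of the theorem.
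\end{abstract}

When a two-layer network learns from Gaussian inputs labelled by a teacher network, its test error depends on the first-layer weights only through finitely many overlaps. Biehl, Schwarze, Saad, Solla and Riegler~\cite{BS,SS,RB} found ordinary differential equations (ODE) for the evolution of these overlaps under online stochastic gradient descent (SGD). The main theorem of Goldt et al.~\cite{Goldt} bounds the error of this description by $C(T)/\sqrt N$ during the first $NT$ steps. It allows any bounded activation function with two bounded derivatives.

The proof in~\cite{Goldt} controls the variance of the overlaps by induction. It then passes from SGD to the ODE through an auxiliary stochastic process and an Euler scheme, using two estimates of Wang, Hu and Lu~\cite{Wang}. It also needs the right-hand side of the ODE, the \emph{drift}, to be Lipschitz, which is stated without proof. The most direct later treatment that we know is due to Veiga et al.~\cite{Veiga}, who repair gaps in this argument and extend it to other scalings. They keep the second layer fixed and make the Lipschitz property a hypothesis. Arnaboldi et al.~\cite{Arnaboldi} restate that result for twice differentiable activations, assuming bounded iterates. Two more general theories assume local forms of the Lipschitz property: Ben Arous, Gheissari and Jagannath~\cite{BGJ} obtain weak convergence, and Collins-Woodfin et al.~\cite{CW} obtain errors of order $N^{-1/2+\epsilon}$.

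The regularity of the drift is a real obstacle. Differentiating a Gaussian average with respect to its covariance costs two derivatives of the integrand, and our integrands already contain the first derivative of the activation function. Differentiating with respect to the \emph{square root} of the covariance costs only one. Veiga et al.\ observed that the drift is Lipschitz in this square root, and deduced their hypothesis when the overlap matrix stays away from singular matrices. Here we work with the square root throughout.

This note makes \textbf{two contributions}.

\emph{(i) We prove the error bound of~\cite{Goldt}, with existence and uniqueness for the ODE, by comparing SGD directly with the ODE.} The proof needs no variance induction, Euler scheme or imported coupling estimate, and it never differentiates the drift.

\emph{(ii) We correct the Lipschitz assertion that accompanies the original theorem.} It holds along trajectories that start from an invertible overlap matrix, but can fail otherwise. The error bound holds uniformly over both cases.

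\section{Online SGD and its order parameters}
\label{sec:setup}

The teacher has weights $w^*\in\mathbb R^{M\times N}$ and $v^*\in\mathbb R^M$, and the student has weights $w\in\mathbb R^{K\times N}$ and $v\in\mathbb R^K$. An input $x\in\mathbb R^N$ produces the local fields $\rho_n=w_n^*\cdot x/\sqrt N$ and $\lambda_k=w_k\cdot x/\sqrt N$. With activation function $g$, the outputs of the two networks differ by
\[
 \Delta=\sum_{n=1}^M v_n^*g(\rho_n)-\sum_{k=1}^K v_kg(\lambda_k).
\]
At step $\mu$ the student receives a fresh input $x^\mu$, whose label is corrupted by noise $\sigma\zeta^\mu$, and performs the update
\begin{equation}\label{eq:sgd}
\begin{aligned}
 w_k^{\mu+1}&=w_k^\mu+\frac{h_k^\mu}{\sqrt N}\,x^\mu,
 &\qquad h_k&=\eta_wv_kg'(\lambda_k)(\Delta+\sigma\zeta),\\
 v_k^{\mu+1}&=v_k^\mu+\frac{u_k^\mu}{N},
 &u_k&=\eta_vg(\lambda_k)(\Delta+\sigma\zeta).
\end{aligned}
\end{equation}
Let $p=K+M$, and let $W$ be the $p\times N$ matrix with rows $w_k/\sqrt N$ and $w_n^*/\sqrt N$. The \emph{order parameters} are
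\[
 m=(\Omega,v^*,v),\qquad
 \Omega=WW^\top=\begin{pmatrix}Q&R\\R^\top&Q^*\end{pmatrix}.
\]
The teacher's parameters $Q^*$ and $v^*$ do not change in time. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The assumptions are those of~\cite{Goldt}:
\begin{description}
\item[(A1)] The variables $x^\mu\sim\mathcal N(0,I_N)$ and $\zeta^\mu\sim\mathcal N(0,1)$ are independent of each other and of the initial weights.
\item[(A2)] The function $g$ is twice differentiable, and $g$, $g'$ and $g''$ are bounded.
\item[(A3)] The initial state $m^0$ is deterministic and bounded uniformly in $N$.
\item[(A4)] The parameters $\sigma$, $K$, $M$, $\eta_w$ and $\eta_v$ are fixed and finite.
\end{description}

For any state $m$ with $\Omega\succeq0$, we realise the local fields as
\begin{equation}\label{eq:fields}
 z=(\lambda,\rho)=\sqrt\Omega\,\xi,\qquad \xi\sim\mathcal N(0,I_p).
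\end{equation}
Brackets $\langle\cdot\rangle$ denote the average over $\xi$ and an independent $\zeta\sim\mathcal N(0,1)$, with the state held fixed. The equations of motion $\dd m/\dd\alpha=f(m)$ are\footnote{Our $\Delta$ is the noiseless teacher output minus the student output. This is the convention under which the equations displayed in~\cite[Theorem 1.1]{Goldt} describe SGD, and it is the one used for the expanded equations in the supplement of that paper.}
\begin{subequations}\label{eq:eom}
\begin{align}
 \frac{\dd R_{in}}{\dd\alpha}&=\eta_wv_i\langle\Delta g'(\lambda_i)\rho_n\rangle,\\
 \frac{\dd Q_{ik}}{\dd\alpha}&=\eta_wv_i\langle\Delta g'(\lambda_i)\lambda_k\rangle
 +\eta_wv_k\langle\Delta g'(\lambda_k)\lambda_i\rangle
 +\eta_w^2v_iv_k\langle(\Delta^2+\sigma^2)g'(\lambda_i)g'(\lambda_k)\rangle,\\
 \frac{\dd v_i}{\dd\alpha}&=\eta_v\langle\Delta g(\lambda_i)\rangle.
\end{align}
\end{subequations}

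\begin{theorem}\label{thm}
Assume (A1)--(A4) and let $T>0$. Equations~\eqref{eq:eom} have a unique solution $m(\alpha)$ on $[0,T]$ with $m(0)=m^0$, and
\begin{equation}\label{eq:main}
 \max_{0\le\mu\le NT}\EE\,\|m^\mu-m(\mu/N)\|\le\frac{C(T)}{\sqrt N}.
\end{equation}
The constant $C(T)$ depends only on $T$ and on the constants in (A2)--(A4).
\end{theorem}

The complete proof is in Sec.~\ref{sec:proof} of the supplemental material.

\section{Regularity of the equations of motion}
\label{sec:regularity}

The statement in~\cite{Goldt} adds that $f$ is uniformly Lipschitz in $m(\alpha)$. If this is read as a hypothesis, Theorem~\ref{thm} removes it. If it is read as a conclusion, it needs the following correction. The proof of Theorem~\ref{thm} does not depend on this section.

\paragraph{Singular overlaps.}
Take $K=M=1$, $w^*=w^0=0$, $v^0=\sigma=\eta_w=1$ and $\eta_v=0$. Let $g$ be a compactly supported $C^2$ function equal to $t+\operatorname{sgn}(t)|t|^{5/2}$ on $[-1,1]$. Then (A1)--(A4) hold and only $Q$ evolves. On the whole real line we have $g(t)=O(|t|)$ and $g'(t)^2=1+5|t|^{3/2}+O(t^2)$. Therefore
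\[
 \frac{\dd Q}{\dd\alpha}
 =-2\langle\lambda g(\lambda)g'(\lambda)\rangle+\langle(g(\lambda)^2+1)g'(\lambda)^2\rangle
 =1+5\langle|\xi_1|^{3/2}\rangle\,Q^{3/4}+O(Q).
\]
The solution leaves $Q=0$ at unit speed, so $f$ is not Lipschitz even along the trajectory.

\paragraph{Invertible overlaps.}
Using the same $\xi$ in~\eqref{eq:fields} for two states in a bounded set, we obtain from (A2) and the Cauchy--Schwarz inequality
\[
 \|f(m)-f(m')\|\le C\bigl(\|\sqrt\Omega-\sqrt{\Omega'}\|+\|v-v'\|\bigr),
\]
where $v^*$ is held fixed. If $\Omega^0\succeq\delta I$ with $\delta>0$, then $\Omega(\alpha)\succeq e^{-3T}\delta I$ by Eq.~\eqref{eq:positive} below. The square root is Lipschitz on such matrices by Eq.~\eqref{eq:mixed}. Hence $f$ is Lipschitz along the trajectory, with a constant that depends on $\delta$.

\paragraph{Discussion.}
For a Lipschitz drift, the classical route to an ODE limit is a martingale estimate followed by Gr\"onwall's inequality~\cite{Kurtz,DN}. We keep this scheme, and two lemmas of a few lines each replace the Lipschitz hypothesis. Driving two systems by the same Gaussian vector is the synchronous coupling familiar from propagation of chaos~\cite{Sznitman}. Our matrix lemma uses a standard device of perturbation theory, which is to write a difference of matrices between their two eigenbases~\cite{Bhatia}. Related bounds for square roots appear in~\cite{GH,Carlsson}, and a similar weighting of matrix entries defines the Bures $\chi^2$-divergence~\cite{BOW}. No result from these works is assumed below.

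\begin{thebibliography}{99}

\bibitem{BS} M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A}, 28:643--656, 1995.

\bibitem{SS} D.~Saad and S.A.~Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 52:4225--4243, 1995.

\bibitem{RB} P.~Riegler and M.~Biehl. On-line backpropagation in two-layered neural networks. \emph{J. Phys. A}, 28(20), 1995.

\bibitem{Goldt} S.~Goldt, M.S.~Advani, A.M.~Saxe, F.~Krzakala, and L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. In \emph{NeurIPS}, 2019. arXiv:1906.08632.

\bibitem{Wang} C.~Wang, H.~Hu, and Y.M.~Lu. A solvable high-dimensional model of GAN. In \emph{NeurIPS}, 2019. arXiv:1805.08349.

\bibitem{Veiga} R.~Veiga, L.~Stephan, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. arXiv:2202.00293, 2022.

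\bibitem{Arnaboldi} L.~Arnaboldi, L.~Stephan, F.~Krzakala, and B.~Loureiro. From high-dimensional \& mean-field dynamics to dimensionless ODEs: A unifying approach to SGD in two-layers networks. arXiv:2302.05882, 2023.

\bibitem{BGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.

\bibitem{CW} E.~Collins-Woodfin, C.~Paquette, E.~Paquette, and I.~Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.

\bibitem{Kurtz} T.G.~Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.}, 7:49--58, 1970.

\bibitem{DN} R.W.R.~Darling and J.R.~Norris. Differential equation approximations for Markov chains. \emph{Probab. Surveys}, 5:37--79, 2008.

\bibitem{Sznitman} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{Lecture Notes in Mathematics} 1464. Springer, 1991.

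\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{GH} J.-L.~Goffin and A.J.~Hoffman. On the relationship between the Hausdorff distance and matrix distances of ellipsoids. \emph{Linear Algebra Appl.}, 52/53, 1983.

\bibitem{Carlsson} M.~Carlsson. Perturbation theory for the matrix square root and matrix modulus. arXiv:1810.01464, 2018.

\bibitem{BOW} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. In \emph{STOC}, 2019.

\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\Large SUPPLEMENTAL MATERIAL
\end{center}

\section{Proof of Theorem~\ref{thm}}
\label{sec:proof}

\subsection{Outline and notation}

Taking a square root amplifies errors in the directions where $\Omega$ is small. In those directions, however, the local fields and the updates must have been small too (Lemma~\ref{l:ode}), and hence so is the noise of SGD (Lemma~\ref{l:step}). Lemma~\ref{l:root} shows that the two effects cancel.

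We may assume that $T$ is an integer. Constants $C$ may change from line to line, and depend only on $T$ and the constants in (A2)--(A4). Pad $h$ with $M$ zeros, so that $W^{\mu+1}=W^\mu+h^\mu(x^\mu)^\top/N$. With $z=W^\mu x^\mu$, $h=h^\mu$ and $\chi=\|x^\mu\|^2/N$, this gives
\begin{equation}\label{eq:U}
 U^\mu\equiv N(\Omega^{\mu+1}-\Omega^\mu)=zh^\top+hz^\top+hh^\top+(\chi-1)hh^\top.
\end{equation}
In the same notation, Eqs.~\eqref{eq:eom} read
\begin{equation}\label{eq:ode}
 \dot\Omega=F(m)\equiv\langle zh^\top+hz^\top+hh^\top\rangle,\qquad \dot v=\langle u\rangle.
\end{equation}
For a unit vector $a\in\mathbb R^p$, put $z_a=a\cdot z$, $h_a=a\cdot h$ and $y_a=(z_a,h_a)\in\mathbb R^2$. Then
\begin{equation}\label{eq:bilinear}
 a^\top F(m)\,b=\langle y_a^\top Jy_b\rangle,\qquad J=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\end{equation}

Until Sec.~\ref{sec:details} we work with a \emph{cut-off}: inside $h$ and $u$, for both SGD and the ODE, we replace $v$ by its projection onto the ball $\|v\|\le V$. The constant $V$ is chosen in Sec.~\ref{sec:details}, where the cut-off is removed. Products of bounded Lipschitz functions are bounded and Lipschitz, so (A2) gives
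\begin{equation}\label{eq:lip}
 h\text{ and }u\text{ are bounded by }C\kappa\text{ and are }C\kappa\text{-Lipschitz in }(z,v),
 \qquad \kappa\equiv1+|\zeta|.
\end{equation}

\subsection{Moments of a single step}

Let $\EE_\mu$ be the expectation conditional on the initial weights and on all samples before step $\mu$.

\begin{lemma}\label{l:step}
For unit vectors $a$ and $b$, with the brackets evaluated in the state $m^\mu$,
\[
 \|\EE_\mu U^\mu-F(m^\mu)\|\le\frac CN,\qquad
 \EE_\mu(a^\top U^\mu b)^2\le C\bigl\langle\|y_a\|^2+\|y_b\|^2\bigr\rangle+\frac CN.
\]
\end{lemma}

\begin{proof}
Under $\EE_\mu$ we have $z\sim\mathcal N(0,\Omega^\mu)$, so the first three terms of~\eqref{eq:U} have mean $F(m^\mu)$. Write $x=x^\mu$, and let $P$ be the orthogonal projection onto the row space of $W^\mu$, of rank $r\le p$. The vector $h$ depends only on $Px$ and $\zeta$, while $\|x-Px\|^2$ is independent of these and has mean $N-r$. Hence
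\[
 \EE_\mu\bigl[(\chi-1)hh^\top\bigr]=\frac1N\,\EE_\mu\bigl[(\|Px\|^2-r)hh^\top\bigr],
\]
which has norm at most $C/N$ by~\eqref{eq:lip}. Next, \eqref{eq:U} and~\eqref{eq:lip} give
\[
 |a^\top U^\mu b|\le C\kappa\,(|z_a|+|z_b|+|h_a|)+C\kappa^2|\chi-1|.
\]
The second bound follows on squaring and averaging. Indeed, $\kappa$ is independent of $x$, and $\EE(\chi-1)^2=2/N$. Moreover, $h_a$ has the form $\phi(z)+\psi(z)\zeta$, so $\langle\zeta^2h_a^2\rangle=\langle\phi^2+3\psi^2\rangle\le3\langle h_a^2\rangle$.
\end{proof}

\subsection{Two deterministic estimates}

\begin{lemma}\label{l:ode}
Equation~\eqref{eq:ode} has a solution on $[0,T]$ with $m(0)=m^0$ and $\Omega\succeq0$. Every such solution is bounded by $C$. For every unit vector $a$ and every $\alpha\le T$, it satisfies
\[
 \int_0^\alpha\langle\|y_a\|^2\rangle_{m(s)}\,\dd s\le C\,a^\top\Omega(\alpha)\,a.
\]
\end{lemma}

\begin{proof}
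Since $2z_ah_a\ge-2z_a^2-h_a^2/2$, every state satisfies
\begin{equation}\label{eq:positive}
 a^\top(F+3\Omega)\,a=\langle3z_a^2+2z_ah_a+h_a^2\rangle\ge\tfrac12\langle\|y_a\|^2\rangle.
\end{equation}
Along a solution, the left side equals $e^{-3s}\frac{\dd}{\dd s}\bigl(e^{3s}a^\top\Omega(s)a\bigr)$, and integration gives the stated inequality. Solutions are bounded because $\|F\|\le C(1+\|\Omega\|)$ and $\|\langle u\rangle\|\le C$.

For existence, let $\Omega_+$ be the positive part of a symmetric matrix $\Omega$. Consider $\dot\Omega+3\Omega=F+3\Omega_+$ and $\dot v=\langle u\rangle$, with all averages evaluated at $\Omega_+$. The right sides are continuous and grow at most linearly, so Peano's theorem gives a solution on $[0,T]$. By~\eqref{eq:positive}, $e^{3s}\Omega(s)$ is non-decreasing in the semidefinite order. Thus $\Omega=\Omega_+$, and~\eqref{eq:ode} holds.
\end{proof}

The second estimate is pure linear algebra. We prove it in Sec.~\ref{sec:details}.

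\begin{lemma}\label{l:root}
Let $A,B\succeq0$ be $p\times p$ matrices, and let $b_1,\dots,b_p$ be orthonormal eigenvectors of $B$ with eigenvalues $\beta_1,\dots,\beta_p$. If $\varepsilon>0$ and
\[
 |b_j^\top(A^2-B^2)\,b_k|\le\varepsilon(\beta_j+\beta_k+\varepsilon)\qquad\text{for all }j,k,
\]
then $\|A-B\|\le3p^2\varepsilon$.
\end{lemma}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm} with the cut-off]
Let $m(s)$ be any solution of~\eqref{eq:ode} starting from $m^0$, and define the error
\[
 \mathcal E(s)=\bigl\|\sqrt{\Omega^{\lfloor Ns\rfloor}}-\sqrt{\Omega(s)}\bigr\|+\|v^{\lfloor Ns\rfloor}-v(s)\|.
\]
Fix $\alpha\in[0,T]$, and put $\mu=\lfloor N\alpha\rfloor$ and
\[
 D=\Bigl(\frac1N+\int_0^\alpha\mathcal E(s)^2\,\dd s\Bigr)^{1/2}.
\]
We will show that $\EE\,\mathcal E(\alpha)^2\le C\,\EE D^2$.

Let $b_j$ be orthonormal eigenvectors of the deterministic matrix $\sqrt{\Omega(\alpha)}$, with eigenvalues $\beta_j$. All matrix entries below refer to this basis. Let $y_j(s)$ and $\bar y_j(s)$ be the vector $y_{b_j}$ in the states $m^{\lfloor Ns\rfloor}$ and $m(s)$ respectively, built from the same $(\xi,\zeta)$ as in~\eqref{eq:fields}. In the norm $\tn{y}^2=\int_0^\alpha\langle\|y(s)\|^2\rangle\,\dd s$, we have
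\begin{equation}\label{eq:three}
 \tn{y_j-\bar y_j}\le CD,\qquad \tn{\bar y_j}\le C\beta_j,\qquad \tn{y_j}\le C(\beta_j+D).
\end{equation}
The first bound follows from~\eqref{eq:lip} and the identity $\langle\|X\xi\|^2\rangle=\|X\|^2$. The second is Lemma~\ref{l:ode}, and the third follows from the other two.

Now sum the increments~\eqref{eq:U} and subtract the integral of~\eqref{eq:ode}. The first bound of Lemma~\ref{l:step} and $\|\Omega(\alpha)-\Omega(\mu/N)\|\le C/N$ give
\begin{equation}\label{eq:doob}
 \Omega^\mu-\Omega(\alpha)
 =\underbrace{\int_0^{\mu/N}\bigl[F(m^{\lfloor Ns\rfloor})-F(m(s))\bigr]\dd s+O(1/N)}_{G}
 +\underbrace{\frac1N\sum_{\nu<\mu}(U^\nu-\EE_\nu U^\nu)}_{\Xi},
\end{equation}
where the constant in $O(1/N)$ is deterministic. By~\eqref{eq:bilinear}, the $(j,k)$ entry of the integrand is
$\langle(y_j-\bar y_j)^\top Jy_k+\bar y_j^\top J(y_k-\bar y_k)\rangle$.
The Cauchy--Schwarz inequality, \eqref{eq:three} and $1/N\le D^2$ therefore yield
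\[
 |G_{jk}|\le C_0D(\beta_j+\beta_k+D)
\]
for a constant $C_0\ge1$. The terms of $\Xi$ are martingale differences, so Lemma~\ref{l:step} and~\eqref{eq:three} yield
\[
 \EE\,\Xi_{jk}^2\le\frac CN\,\EE\Bigl[\tn{y_j}^2+\tn{y_k}^2+\frac1N\Bigr]
 \le\frac CN\,\EE(\beta_j+\beta_k+D)^2
 \le C(\beta_j+\beta_k+N^{-1/2})^2\,\EE D^2,
\]
where we used $\sqrt N D\ge1$. Consequently, the random number
\[
 \varepsilon=C_0D+\max_{j,k}\frac{|\Xi_{jk}|}{\beta_j+\beta_k+N^{-1/2}}
\]
satisfies both $\EE\,\varepsilon^2\le C\,\EE D^2$ and $|G_{jk}+\Xi_{jk}|\le\varepsilon(\beta_j+\beta_k+\varepsilon)$. Lemma~\ref{l:root} now gives
\[
 \EE\,\bigl\|\sqrt{\Omega^\mu}-\sqrt{\Omega(\alpha)}\bigr\|^2\le C\,\EE D^2.
\]

The difference $v^\mu-v(\alpha)$ has the same decomposition~\eqref{eq:doob}, with $u^\nu$ and $\langle u\rangle$ in place of $U^\nu$ and $F$. By~\eqref{eq:lip}, its first part has norm at most $CD$, and its martingale part has second moment at most $C/N$. Altogether,
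\[
 \EE\,\mathcal E(\alpha)^2\le C\,\EE D^2=\frac CN+C\int_0^\alpha\EE\,\mathcal E(s)^2\,\dd s.
\]
For fixed $N$, the function $\EE\,\mathcal E(s)^2$ is bounded, because $\|\sqrt{\Omega^\nu}\|=\|W^\nu\|$ and each step of SGD is square integrable. Gr\"onwall's inequality thus gives $\EE\,\mathcal E(\alpha)^2\le C/N$. Since $\|A^2-B^2\|\le2\|B\|\|A-B\|+\|A-B\|^2$, we conclude that
\begin{equation}\label{eq:final}
 \EE\,\|m^{\lfloor N\alpha\rfloor}-m(\alpha)\|\le C/\sqrt N\qquad\text{for all }\alpha\in[0,T].
\end{equation}

This also proves uniqueness. A given $m^0$ can be realised by weights in every dimension $N\ge p$, and~\eqref{eq:final} holds for every solution starting from $m^0$. Any two solutions are therefore within $2C/\sqrt N$ of each other for all such $N$, so they coincide.
\end{proof}

\subsection{Remaining details}
\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{l:root}]
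Let $a_i$ be orthonormal eigenvectors of $A$ with eigenvalues $\gamma_i$, and put $o_{ij}=a_i\cdot b_j$. Then
\begin{equation}\label{eq:mixed}
 a_i^\top(A-B)\,b_j=(\gamma_i-\beta_j)\,o_{ij},\qquad
 a_i^\top(A^2-B^2)\,b_j=(\gamma_i+\beta_j)(\gamma_i-\beta_j)\,o_{ij}.
\end{equation}
Choose $(i,j)$ to maximise $d=|\gamma_i-\beta_j|\,|o_{ij}|$, and put $s=\gamma_i+\beta_j\ge d$. By maximality, $|o_{ik}|\beta_k\le\gamma_i+d$ for all $k$. Expanding $a_i=\sum_ko_{ik}b_k$ in the second identity gives
\[
 sd\le\varepsilon\sum_k|o_{ik}|(\beta_k+\beta_j+\varepsilon)\le p\varepsilon(s+d+\varepsilon).
\]
If $d>\varepsilon$, the right side is at most $3p\varepsilon s$. Hence $d\le3p\varepsilon$ in all cases, and $\|A-B\|\le pd\le3p^2\varepsilon$.
\end{proof}

\begin{proof}[Removal of the cut-off]
Let $Z=1+N^{-1}\sum_{\nu<NT}(\zeta^\nu)^2$. It has mean $T+1$ and variance $2T/N$, and $\EE Z^{10}\le C$ by Minkowski's inequality. With or without the cut-off, we have $\|u\|\le c(1+\|v\|+|\zeta|)$ for a constant $c$ independent of $V$. The discrete and continuous Gr\"onwall inequalities give
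\[
 \|v^\mu\|\le c_1Z\quad(\mu\le NT),\qquad \|v(\alpha)\|\le c_1\quad(\alpha\le T),
\]
with $c_1$ independent of $V$. Choose $V=c_1(T+2)$. Then the ODEs with and without the cut-off have the same solutions. The two versions of SGD, run on the same samples, coincide outside the event $\mathcal B=\{Z>T+2\}$. By Chebyshev's inequality, $\mathbb P(\mathcal B)\le2T/N$.

It remains to bound the contribution of $\mathcal B$ for SGD without the cut-off. We have $\|h^\nu\|\le CZ^2(1+|\zeta^\nu|)$, and~\eqref{eq:U} gives $\tr U^\nu\le\|z\|^2+(1+\chi)\|h^\nu\|^2$. Let $t_\nu$ be the expectation of $\tr\Omega^\nu$ conditional on the entire noise sequence. The inputs are independent of this sequence, so
\[
 t_{\nu+1}\le\Bigl(1+\frac1N\Bigr)t_\nu+\frac CN\,Z^4\bigl(1+(\zeta^\nu)^2\bigr).
\]
It follows that $t_\mu\le CZ^5$ for $\mu\le NT$. Since $\|\Omega\|\le\tr\Omega$ and $\mathcal B$ depends only on the noise,
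\[
 \EE\bigl[\|m^\mu-m(\mu/N)\|\,\mathbf 1_{\mathcal B}\bigr]
 \le C\,\EE[Z^5\mathbf 1_{\mathcal B}]
 \le C\sqrt{\EE Z^{10}\;\mathbb P(\mathcal B)}\le\frac C{\sqrt N}.
\]
Together with~\eqref{eq:final}, this proves~\eqref{eq:main} and hence Theorem~\ref{thm}.
\end{proof}

\end{document}
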